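# Extremum Seeking for Strongly Convex Resource Allocation: A Direct Stability Proof and an Application to Demand Response

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Ma, Hu, and Spanos stated that their extremum seeking control (ESC)-based primal-dual algorithm for resource allocation is semi-globally practically asymptotically (SPA) stable. This paper proves that theorem with one change of variables in the gradient filter and one quadratic Lyapunov function. No averaging theorem, singular perturbation theorem, or invariance principle is used. The argument also gives exponential convergence to a neighborhood of the optimum and bounds its radius. We assume strongly convex costs and convex consumption functions, all of class $C^2$ on the real line, together with a tradeoff parameter in $(0,1)$, nondegenerate operating intervals, and nonnegative initial multipliers. The original wording also admits a zero tradeoff parameter, degenerate intervals, and consumption functions that are convex only on the operating intervals. We show that the conclusion can fail in each of these cases.**

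## I. INTRODUCTION

### A. Motivation

A primal-dual algorithm for resource allocation needs the derivative of each consumption function. When these functions can only be measured, Ma, Hu, and Spanos [1] estimate the derivatives with a sinusoidal dither and a low-pass filter. Their main result, [1, Theorem 2], asserts SPA stability of the resulting algorithm for strongly convex costs.

The proof in [1] passes to an average system and then to a reduced system, and it returns to the algorithm through two general perturbation lemmas. Two points make this route hard to complete. First, the multiplier dynamics are discontinuous, so the classical perturbation theorems do not apply directly. Second, the proof takes the primal part of its Lyapunov function to dominate a positive multiple of the whole function. This fails when the primal variables are optimal and the multipliers are not.

We work with the trajectories of the algorithm itself. The filter is linear, so its error can be estimated by integrating a scalar equation. That error then acts as a disturbance on the primal-dual dynamics. A single cross term, built from the active constraints, supplies the missing decay of the multipliers. Apart from elementary calculus and convexity, we use only the Karush-Kuhn-Tucker (KKT) conditions and an existence theorem for solutions.

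### B. Related Works

The averaging and singular perturbation approach to SPA stability used in [1] comes from Tan, Nešić, and Mareels [2]. Other ESC schemes for saddle points appear in [3], [4]. Projected schemes, including discontinuous ones, are analyzed in [5], [6] with perturbation theory for nonsmooth and hybrid systems. Explicit bounds for unconstrained ESC were obtained by a time-delay method in [7]. Our change of variables is the classical one from averaging [8, Section 10.4], applied to the filter alone.

For exact gradients, the decrease of the distance to a saddle point goes back to [9], [10]. Step 2 below follows that computation, as given in [11, Lemma 4.1]. Convergence is proved in [11] by an invariance principle for discontinuous systems, and in [12] by a piecewise defined Lyapunov function.

The closest precedent for our Lyapunov function is the work of Qu and Li [13] and Tang, Qu, and Li [14]. They add a primal-dual cross term to prove exponential stability of the continuous, augmented Lagrangian dynamics. We take that idea from them, and [14] also uses the independence of the active gradients and the slack of the inactive constraints. A related input-to-state analysis of projected dynamics for quadratic games is given in [15]. The cross term in [14] contains all the multipliers. Keeping only the active ones lets us handle the discontinuous dynamics in a few lines.

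### C. Organization

Section II fixes the definitions. Section III states the problem, proves the theorem, and examines its assumptions. Section IV treats demand response, and Section V concludes.

## II. PRELIMINARIES

Throughout, $\|\cdot\|$ is the Euclidean norm. A solution of a differential equation is a locally absolutely continuous function that satisfies it almost everywhere.

*Definition 1:* [8] A continuous function $\beta:[0,\infty)^2\to[0,\infty)$ is of class $\mathcal{KL}$ if $\beta(r,s)$ vanishes at $r=0$, increases strictly in $r$, and decreases to zero as $s\to\infty$.

*Definition 2:* [1], [2] A system with error state $X$ is *SPA stable with respect to* $a,\delta,\omega_L>0$ if some $\beta\in\mathcal{KL}$ has the following property. For all $\Delta,\theta>0$ there are positive thresholds $a^*$, $\delta^*(a)$, and $\omega_L^*(a,\delta)$ such that, for parameters below these thresholds, every solution with $\|X(t_0)\|\le\Delta$ exists for all $t\ge t_0$ and satisfies

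$$\|X(t)\|\le\beta\big(\|X(t_0)\|,\;a\delta\omega_L(t-t_0)\big)+\theta. \tag{1}$$

The stability is *uniform in* $(a,\delta)$ if $\delta^*$ does not depend on $a$.

*Definition 3:* For $\psi\ge0$, set $[\phi]^+_\psi=0$ if $\psi=0$ and $\phi<0$, and $[\phi]^+_\psi=\phi$ otherwise. The operation acts on vectors componentwise.

Checking the two cases gives, for every $\psi^*\ge0$,

$$(\psi-\psi^*)[\phi]^+_\psi\le(\psi-\psi^*)\phi,\qquad \big|[\phi]^+_\psi\big|\le|\phi|. \tag{2}$$

*Lemma 1:* ([16, Theorem 2.5]; see [11, Proposition 2.2].) Let $F$ be a Lipschitz vector field on a closed convex polyhedron. The system obtained by projecting $F$ onto the tangent cones of the polyhedron has a unique solution on $[0,\infty)$ from each point of the polyhedron.

## III. MAIN RESULTS

### A. Problem Formulation

Consumer $i\in\{1,\dots,N\}$ chooses a setting $x_i$, bears the cost $c_i(x_i)$, and consumes $f_i(x_i)$. A supply $q$ costs $w(q)$. With $p=(x,q)$, problem (P3) of [1] is

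$$\begin{aligned}\text{(P)}\quad\text{minimize}\quad&J(p)=\tau\sum_{i=1}^N c_i(x_i)+(1-\tau)w(q)\\ \text{subject to}\quad&g_j(p)\le0,\quad j=0,\dots,2N,\end{aligned}$$

where

$$g_0=\sum_{i=1}^Nf_i(x_i)-q,\qquad g_i=x_i^{\min}-x_i,\qquad g_{N+i}=x_i-x_i^{\max}.$$

*Assumption 1:* The functions $c_i,f_i,w$ are of class $C^2$ on $\mathbb R$, with $c_i''\ge\eta_1>0$, $w''\ge\eta_2>0$, and $f_i''\ge0$. Moreover, $0<\tau<1$ and $x_i^{\min}<x_i^{\max}$.

The bounds $\eta_1,\eta_2$ are the hypotheses of [1, Theorem 2]. The other conditions make explicit what the argument in [1] relies on. It expands $f_i$ in a Taylor series, uses $f_i''\ge0$ along trajectories that may leave the operating intervals, obtains decay from $\tau\eta_1$, and treats the optimal multipliers as unique. Section III-C shows that the last three requirements cannot be dropped.

The function $J$ is strongly convex with modulus $\eta=\min\{\tau\eta_1,(1-\tau)\eta_2\}$, and the feasible set is nonempty, closed, and convex. Hence (P) has a unique solution $p^*=(x^*,q^*)$.

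Let $A=\{j:g_j(p^*)=0\}$ be the active set. The gradients $\nabla g_j(p^*)$, $j\in A$, are linearly independent, because only $\nabla g_0$ has a $q$-component and at most one bound on each $x_i$ is active. Write $y=(\lambda,\mu,\nu)$ for the multipliers and $L(p,y)=J(p)+y^{\mathrm T}g(p)$. The KKT conditions give a unique $y^*\ge0$ with

$$\nabla_pL(p^*,y^*)=0,\qquad y_j^*=0\quad\text{for }j\notin A. \tag{3}$$

### B. ESC-Based Primal-Dual Algorithm

The algorithm (13)–(18) of [1] is

$$\begin{aligned}
\dot x_i&=\delta\omega_L\omega_i^x\big(-\tau c_i'(x_i)-\lambda\xi_i+\mu_i-\nu_i\big),\\
\dot q&=\delta\omega_L\omega^q\big(\lambda-(1-\tau)w'(q)\big),\\
\dot\lambda&=\delta\omega_L\omega^\lambda\Big[\sum_{i=1}^Nf_i(x_i+a\sin\omega t)-q\Big]^+_\lambda,\\
\dot\mu_i&=\delta\omega_L\omega_i^\mu\,[x_i^{\min}-x_i]^+_{\mu_i},\\
\dot\nu_i&=\delta\omega_L\omega_i^\nu\,[x_i-x_i^{\max}]^+_{\nu_i},\\
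\dot\xi_i&=-\omega_L\omega_i^c\Big(\xi_i-\frac2af_i(x_i+a\sin\omega t)\sin\omega t\Big).
\end{aligned}\tag{4}$$

The frequency $\omega$ and the gains $\omega_i^x,\omega^q,\omega^\lambda,\omega_i^\mu,\omega_i^\nu,\omega_i^c$ are arbitrary fixed positive numbers, and the multipliers lie in $y\ge0$. Lemma 1 applies after adjoining $t$ as a state and cutting off the vector field outside a large ball. Thus (4) has a unique solution, which continues as long as it stays bounded.

With $f'(x)=(f_1'(x_1),\dots,f_N'(x_N))$, define

$$X=\big(p-p^*,\;y-y^*,\;\xi-f'(x^*)\big),\qquad \varepsilon=a+\delta+\frac{\omega_L}{a}.$$

*Theorem 1:* Let Assumption 1 hold. For every $\Delta>0$ there are $M,\alpha,\varepsilon^*>0$ such that, if $\varepsilon\le\varepsilon^*$, every solution of (4) with $y(t_0)\ge0$ and $\|X(t_0)\|\le\Delta$ exists for all $t\ge t_0$ and satisfies

$$\|X(t)\|\le M\|X(t_0)\|\exp\big(-\alpha\delta\omega_L(t-t_0)\big)+M\varepsilon. \tag{5}$$

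In particular, (4) is SPA stable at the optimal solution of (P) with respect to $a,\delta,\omega_L$, uniformly in $(a,\delta)$.

*Proof:* Put

$$z=(\tilde p,\tilde y)=(p-p^*,\,y-y^*),\qquad e=\xi-f'(x),\qquad Z=(z,e).$$

Since $f'$ is Lipschitz on bounded sets, $\|X\|$ and $\|Z\|$ are within constant factors of each other whenever $z$ is bounded. It therefore suffices to prove the first assertion with $Z$ in place of $X$.

Let $K=\mathrm{diag}(\omega_i^x,\omega^q)$ and $G=\mathrm{diag}(\omega^\lambda,\omega_i^\mu,\omega_i^\nu)$. Let $\chi\ge1$ be the ratio of the largest to the smallest of these gains, and set $R=2\sqrt\chi\,\Delta+1$. Assume $\varepsilon\le1$, and work on the maximal interval $[t_0,t_1)$ on which $\|Z\|<R$.

Below, the constant $C$ may change from line to line. All constants, including those in $O(\cdot)$, depend only on $R$ and the fixed data. They do not depend on $a,\delta,\omega_L,t_0$, or the solution. We write $s=\delta\omega_L(t-t_0)$ for the slow time, and $z_0,e_0,Z_0$ for the initial vectors.

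*Step 1: The filter.* Taylor's formula and $2\sin^2\omega t=1-\cos2\omega t$ give

$$\frac2af_i(x_i+a\sin\omega t)\sin\omega t=f_i'(x_i)+h_i+O(a),$$

where $h_i=\frac2af_i(x_i)\sin\omega t-f_i'(x_i)\cos2\omega t$. To cancel $h_i$, define

$$r_i=\frac{\omega_L\omega_i^c}{\omega}\Big(\frac2af_i(x_i)\cos\omega t+\frac12f_i'(x_i)\sin2\omega t\Big)=O\Big(\frac{\omega_L}a\Big).$$

Since $\dot x_i=O(\delta\omega_L)$, we have

$$\dot e_i=-\omega_L\omega_i^c(e_i-h_i)+O\big(\omega_L(a+\delta)\big),\qquad \dot r_i=-\omega_L\omega_i^ch_i+O(\omega_L^2/a).$$

Adding these equations and using $r_i=O(\varepsilon)$ yields

$$\frac{\mathrm d}{\mathrm dt}(e_i+r_i)=-\omega_L\omega_i^c(e_i+r_i)+O(\omega_L\varepsilon).$$

We integrate this linear equation. With $b=\min_i\omega_i^c$, the result is

$$d:=\|e\|+a\le\|e_0\|\exp(-bs/\delta)+C\varepsilon. \tag{6}$$

*Step 2: The distance to the optimum.* In slow time, the first five equations of (4) read

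$$K^{-1}\frac{\mathrm dp}{\mathrm ds}=-\nabla_pL(p,y)+O(d),\qquad G^{-1}\frac{\mathrm dy}{\mathrm ds}=\big[g(p)+O(d)\big]^+_y. \tag{7}$$

Let $V=\frac12\tilde p^{\mathrm T}K^{-1}\tilde p+\frac12\tilde y^{\mathrm T}G^{-1}\tilde y$. By (2), and because $L$ is convex in $p$ and affine in $y$,

$$\begin{aligned}\frac{\mathrm dV}{\mathrm ds}&\le-\tilde p^{\mathrm T}\nabla_pL(p,y)+\tilde y^{\mathrm T}g(p)+C\|z\|d\\&\le L(p^*,y)-L(p,y^*)+C\|z\|d.\end{aligned}$$

The definition of $A$, condition (3), and strong convexity give

$$L(p^*,y)=J(p^*)-\sum_{j\notin A}|g_j(p^*)|\,y_j,\qquad L(p,y^*)\ge J(p^*)+\frac\eta2\|\tilde p\|^2.$$

For $j\notin A$ we have $y_j=\tilde y_j\in[0,R]$, so $y_j\ge\tilde y_j^2/R$. Hence, with $v=(\tilde p,(\tilde y_j)_{j\notin A})$ and a constant $\sigma>0$,

$$\frac{\mathrm dV}{\mathrm ds}\le-\sigma\|v\|^2+C\|z\|d. \tag{8}$$

*Step 3: The active multipliers.* The coordinates of $z$ missing from $v$ are measured by

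$$u=\sum_{j\in A}\tilde y_j\nabla g_j(p^*).$$

Indeed, linear independence gives $\|z\|^2\le C(\|u\|^2+\|v\|^2)$. By (3),

$$\nabla_pL(p,y)=\nabla_pL(p^*,y)+O(\|\tilde p\|)=u+O(\|v\|).$$

Also, $g_j(p)=O(\|v\|)$ for $j\in A$. Thus (7) and the second inequality in (2) give

$$K^{-1}\frac{\mathrm dp}{\mathrm ds}=-u+O(\|v\|+d),\qquad\frac{\mathrm du}{\mathrm ds}=O(\|v\|+d).$$

By the product rule and Young's inequality, the cross term $P=u^{\mathrm T}K^{-1}\tilde p$ satisfies

$$\frac{\mathrm dP}{\mathrm ds}\le-\frac12\|u\|^2+C_1(\|v\|^2+d^2) \tag{9}$$

for a constant $C_1$. Since $P$ is a quadratic form in $z$, we can fix $\kappa>0$ with $\kappa|P|\le V/2$ and $\kappa C_1\le\sigma/2$. Then $W=V+\kappa P$ lies between $V/2$ and $2V$. Combining (8) and (9), and using Young's inequality again, we find a constant $\alpha>0$ such that

$$\frac{\mathrm dW}{\mathrm ds}\le-\frac\sigma2\|v\|^2-\frac\kappa2\|u\|^2+C\|z\|d+Cd^2\le-2\alpha W+Cd^2. \tag{10}$$

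*Step 4: Integration.* By (6), $d^2\le2\|e_0\|^2\exp(-2bs/\delta)+C\varepsilon^2$. For $\delta\le b/(2\alpha)$, integrating (10) gives

$$W(s)\le\big(W(0)+C\delta\|e_0\|^2\big)\exp(-2\alpha s)+C\varepsilon^2.$$

Since $V/2\le W\le2V$ and $\|e\|\le d$, it follows that

$$\|Z\|^2\le\big(4\chi\|z_0\|^2+(2+C\delta)\|e_0\|^2\big)\exp(-2\alpha s)+C\varepsilon^2.$$

For all sufficiently small $\varepsilon$, this implies

$$\|Z\|\le2\sqrt\chi\,\|Z_0\|\exp(-\alpha s)+C\varepsilon\le R-\tfrac12.$$

Hence $t_1=\infty$, and (5) is proved.

It remains to put (5) in the form (1). Let $M_n,\alpha_n,\varepsilon_n^*$ be the constants for $\Delta=n=1,2,\dots$. We may take $M_n$ increasing and $\alpha_n,\varepsilon^*_n$ decreasing. Interpolate linearly between the values $M(n-1)=M_n$ and between the values $\alpha(n-1)=\alpha_n$. Then

$$\beta(r,s)=M(r)\,r\exp(-\alpha(r)s)$$

is of class $\mathcal{KL}$. Given $\Delta,\theta>0$, put $k=\lceil\Delta\rceil$ and $\bar\varepsilon=\frac13\min\{1,\varepsilon_k^*,\theta/M_k\}$, and take

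$$a<\bar\varepsilon,\qquad\delta<\bar\varepsilon,\qquad\omega_L<a\bar\varepsilon.$$

Choose $n\le k$ with $\|X(t_0)\|\in[n-1,n]$. Since $a<1$, estimate (5) for the radius $n$ implies (1). ■

*Remark 1:* An inactive multiplier can move at a speed of order one arbitrarily close to the optimum. Including it in $u$ would add a term of order $\|\tilde p\|$ to (9), which (8) cannot absorb. This is why $u$ contains only the active multipliers. The proof needs neither strict complementarity nor monotonicity of $w$.

*Remark 2:* The threshold for $\omega_L$ must depend on $a$ if some $f_i(x_i^*)\ne0$. Along a solution that stays near the optimum, the last equation of (4) changes $\xi_i$ by an amount of order $\omega_L/a$ over a half-period on which $\sin\omega t\ge0$. For fixed $\omega_L$, this is unbounded as $a\to0$.

### C. Scope of the Assumptions

Read literally, [1] allows three cases that Assumption 1 excludes. SPA stability can fail in each of them. In the examples all fixed gains equal one. We use the fact that Step 1 needs only a bounded solution and $f_i\in C^2$.

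*Example 1 (a degenerate interval):* Let $N=1$, $f_1\equiv0$, and $x_1^{\min}=x_1^{\max}$. A KKT point with $\xi=0$ is an equilibrium of (4). Adding the same positive number to $\mu_1$ and $\nu_1$ gives another equilibrium, so no point is SPA stable.

*Example 2 ($\tau=0$):* Let $N=2$, $f_i(x_i)=x_i$, and $w(q)=q^2/2$, with both intervals equal to $[1,2]$. The unique KKT point has $x_i^*=1$, $q^*=\lambda^*=\mu_i^*=2$, and $\nu_i^*=0$.

Suppose that (4) is SPA stable. Take $\theta=\Delta/4$, with $\Delta$ so small that $\beta(\Delta,0)+\theta<1$. Start with $x_1=1+\Delta$ and all other components of $X$ equal to zero. Then $\mu_i>0$ and $\nu_i=0$ at all times. Because $f_i$ is linear, the term $O(\omega_L(a+\delta))$ in Step 1 vanishes, and $e=O(\omega_L/a)$. Hence $D=x_1-x_2$ and $m=\mu_1-\mu_2$ satisfy

$$\frac{\mathrm dD}{\mathrm ds}=m+O(\omega_L/a),\qquad\frac{\mathrm dm}{\mathrm ds}=-D.$$

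Choose $T$ with $\beta(\Delta,T)<\Delta/4$. At $s=T/a$, (1) gives $\|(D,m)\|\le\sqrt2\|X\|<\Delta/\sqrt2$. The displayed equations instead give $\|(D,m)\|\to\Delta$ as $\omega_L\to0$ with $a,\delta$ fixed, a contradiction.

*Example 3 (convexity only on the operating interval):* Let $N=1$, $\tau=1/2$, $c(x)=x^2$, and $w(q)=q^2+2q$, with interval $[-1,1]$. Let $f$ be smooth, even, zero on $[-2,2]$, and nonincreasing on $[0,\infty)$, with $f'(3)=-50$. Then $x^*=0$.

Start from $x=4$, $q=\mu=\nu=0$, $\lambda=1$, and $e=0$. While $\lambda>0$, the pair $(q,\lambda-1)$ obeys an exponentially stable linear system in slow time, with input bounded by $\sup|f|$. We choose $\sup|f|$ so small that $|\lambda-1|\le1/2$ at all times.

Suppose that (4) is SPA stable, and take $\theta=1$. Then the solution is bounded independently of the admissible parameters, and eventually $|x|<2$. For small $\varepsilon$, (6) gives $|\lambda e|\le1$. With $m=\nu-\mu$,

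$$\frac{\mathrm dx}{\mathrm ds}=-x-\lambda f'(x)-m-\lambda e.$$

Consider the last time at which $|x|=3$. By symmetry, assume $x=3$. There $\mathrm dx/\mathrm ds\le0$, so $m\ge21$. The variable $m$ does not decrease before $x$ next reaches $2$. Since $|\mathrm dm/\mathrm ds|\le6$ for $|x|\le3$, we have $m\ge15$ for one further unit of slow time. As $f'\ge0$ on $(-\infty,2]$, it follows that $\mathrm dx/\mathrm ds\le-11$ during that unit. Thus $x$ reaches $-3$, a contradiction.

## IV. APPLICATION TO DEMAND RESPONSE

In the air conditioning model of [1, Section IV], the variable $x_i$ is a temperature setting $T_i$, and

$$c_i(T_i)=\gamma_i(T_i-T_i^N)^2,\qquad w(q)=\rho_1q^2+\rho_2q+\rho_3,$$

with $\gamma_i,\rho_1>0$. Suppose that $0<\tau<1$, that $T_i^{\min}<T_i^{\max}$, and that each consumption function is convex and $C^2$ on $\mathbb R$. The functions $\varphi_i(T_i-30)^2$ simulated in [1] qualify for $\varphi_i\ge0$. Then Assumption 1 holds with $\eta_1=2\min_i\gamma_i$ and $\eta_2=2\rho_1$.

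The price update used for this application, [1, (55)], omits the dither. This only removes the error term from the second equation of (7), so the proof of Theorem 1 covers both versions. From any bounded set of initial states with nonnegative multipliers, and for sufficiently small $\varepsilon$, the temperature settings, supply, and price converge exponentially to within $O(\varepsilon)$ of their optimal values.

## V. CONCLUSIONS

Under Assumption 1, SPA stability of the algorithm of [1] follows from the filter estimate (6) and the Lyapunov inequality (10). Both hold along the trajectories of the discontinuous system itself, so no average or reduced system is needed. On each bounded set of initial states, and for sufficiently small $a+\delta+\omega_L/a$, they give an exponential rate proportional to $\delta\omega_L$ and a residual error of order at most $a+\delta+\omega_L/a$.
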